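\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\hf}{\tfrac12}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{The Warped Podium Mechanism: Minimum Variance at Every Local Privacy Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize, for every $\epsilon>0$, an unbiased $\epsilon$-locally private report of a bounded number with the least possible worst-case variance. It is a Podium variable passed through an odd, nondecreasing map. The map consists of \emph{finitely many} exponential-polynomial pieces, jumps at one symmetric pair of points, and obeys a polynomial identity that certifies optimality. An exact solution was previously known for $\epsilon\le0.712$. We solve the identity explicitly up to $\epsilon=2$, where the variance is 21\% below that of the Podium mechanism. As $\epsilon\to\infty$, we determine the second term of the optimal variance to within 9\%. At every budget, a restriction to $N$ outputs costs an excess variance of order exactly $N^{-2}$.
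\end{abstract}

\section{Introduction}
Collecting a bounded number under local differential privacy (LDP) means replacing it by a noisy report. When reports are unbiased, the error of their average is governed by their variance. We write $V^*(\epsilon)$ for the smallest worst-case variance of an unbiased $\epsilon$-LDP report of a number in $[-1,1]$.

Pihur's Podium mechanism~\cite{podium} improves on the Laplace~\cite{dwork} and Staircase~\cite{staircase} mechanisms by sliding a raised step along a bounded interval. Its worst-case variance is asymptotic to $16/(3\epsilon^2)$ as $\epsilon\to0$ and to $2^{2/3}e^{-2\epsilon/3}$ as $\epsilon\to\infty$. The piecewise mechanisms of Wang et al.~\cite{wang} and Zhao et al.~\cite{zhao} belong to the same family. Those papers gain further by mixing them with the two-output mechanism of Duchi et al.~\cite{duchi} or with a three-output mechanism. Finite mechanisms have also been optimized numerically~\cite{mvu}.

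Two recent works address $V^*$ itself, and they are the closest to ours. Baek, Kim and Chung~\cite{baek} approximate it by cone programs on input grids, with a certified gap that vanishes as the grid is refined. At $\epsilon=3$ they observe a central band of outputs and two detached outer groups. Park, Yoon and Lee~\cite{park} prove that
\[
V^*(\epsilon)=c_0^{-1}\coth c_0-1,\qquad c_0=\tanh(\epsilon/2),
\]
for $\epsilon\le\epsilon_0\approx0.7123$, where $\epsilon_0$ solves $(e^\epsilon+1)\tanh c_0=1$. They leave larger budgets open.

This raises two questions. What does an exactly optimal mechanism look like beyond $\epsilon_0$? And can it be written down with finitely many parameters, or does its complexity grow without limit as the grid is refined? We answer both with the \emph{warped} Podium mechanism, which has the following properties.
\begin{enumerate}
\item For every $\epsilon>0$ it attains $V^*(\epsilon)$, and its optimal warps are characterized by a necessary and sufficient condition. Each has finitely many pieces of the form $\text{const}+A(u)e^{2cu}+B(u)e^{-2cu}$, with polynomials $A,B$ and a single exponent $c$. Its outputs fill two or three disjoint closed intervals (Theorem~\ref{thm:main}).
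\item For $\epsilon_0<\epsilon\le2$, the warp and $V^*(\epsilon)$ are explicit, up to the root of one monotone scalar equation (Theorem~\ref{thm:medium}).
\item For large $\epsilon$, the difference $V^*(\epsilon)-\kappa e^{-2\epsilon/3}$ lies between $1.54e^{-\epsilon}$ and $1.67e^{-\epsilon}$, with an explicit $\kappa\approx1.222$ (Theorem~\ref{thm:low}).
\item For every $\epsilon>0$, rounding its output to $N$ values gives the best possible order of excess variance, $N^{-2}$ (Theorem~\ref{thm:finite}).
\end{enumerate}
The first property is the main result. It is a finiteness theorem in the spirit of Smith's theorem on the amplitude-constrained Gaussian channel~\cite{smith}, though the proof is different. The difficulty is to exclude infinitely many alternations between inputs where the variance is maximal and inputs where it is not.

Section II gives definitions and the duality that we need. Section III derives the mechanism. Sections IV and V cover sampling and privacy, Section VI proves the efficiency theorems, and Section VII compares numerical values.

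\section{Background}
Inputs lie in $[-1,1]$. For a range of length $\Delta$, all variances are multiplied by $\Delta^2/4$. Throughout,
\[
E=e^\epsilon,\qquad K=E-1,\qquad f^\pm=\max(\pm f,0).
\]

\begin{definition}[Mechanism]
A Markov kernel $(Q_x)$ from $[-1,1]$ to $\mathbb R$ is \emph{private} if $Q_x\le EQ_{x'}$ for all $x,x'$. It is a \emph{mechanism} if, in addition, each $Q_x$ has mean $x$. We put $V^*=\inf_Q\sup_x\Var(Q_x)$, the infimum being over all mechanisms.
\end{definition}

The mechanism of~\cite{duchi}, with outputs $\pm(E+1)/K$, shows that $V^*<\infty$. Allowing other report spaces and nonlinear unbiased aggregation does not help: with $n$ clients the minimax squared error is $V^*/n$ \cite[Lemma 2.2]{park}, by an argument from~\cite{asi}.

Every private kernel has a \emph{baseline} measure $\mu$ with
\begin{equation}\label{eq:base}
\mu\le Q_x\le E\mu\qquad\text{for all }x.
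\end{equation}
One can take the essential infimum of the densities with respect to $Q_0$. This is the blanket of~\cite{balle}. Lower bounds come from the following dual objects, used on grids in~\cite{baek} and on the interval in~\cite{park}.

\begin{definition}[Certificate]
Let $\Psi$ be a finite measure on $[-1,1]$ whose values are polynomials in $y$ of degree at most two. Suppose that its $y^2$-coefficient $\pi$ is a nonnegative measure of mass $|\pi|>0$, and put $R=\Psi([-1,1])/K$. We call $\Psi$ a \emph{certificate} if the polynomial $R+\Psi(S)$ is nonnegative on $\mathbb R$ for every Borel set $S$.
\end{definition}

Write $\Psi=\psi_x\,\omega(dx)$, where $\omega$ is the total variation of $\Psi$ and $\psi_x\ne0$. Define
\[
\val(\Psi)=-\frac1{|\pi|}\int\psi_x(x)\,d\omega,\qquad
F(y)=\min_S\,(R+\Psi(S))(y)=R(y)-\int\psi_x(y)^-\,d\omega .
\]
Thus $\Psi$ is a certificate exactly when $F\ge0$. In that case \eqref{eq:base} gives, for every private kernel with finite second moments,
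\begin{equation}\label{eq:weak}
\iint\psi_x\,dQ_x\,d\omega\ \ge\ \iint(\psi_x-K\psi_x^-)\,d\mu\,d\omega\ =\ K\int F\,d\mu\ \ge\ 0 .
\end{equation}
For a mechanism, the left side is $\int\Var(Q_x)\,d\pi-|\pi|\val(\Psi)$. Hence $\val(\Psi)\le V^*$. Applying the definition to $S$ and its complement also gives
\begin{equation}\label{eq:sandwich}
-R\le\Psi(S)\le(K+1)R .
\end{equation}

We use one result from the literature \cite[Theorems 9 and 11]{baek}: \emph{the uniform grid of $M\ge2$ points in $[-1,1]$ supports a certificate of value at least $V^*-(M-1)^{-2}$.}

\begin{lemma}\label{lem:dual}
Some certificate has value $V^*$.
\end{lemma}
\emph{Proof.} Normalize the grid certificates by $|\pi|=1$. Consider the mechanism that reports $0$ with probability $\hf$ and otherwise reports twice the output of the mechanism of~\cite{duchi}. For it, the left side of \eqref{eq:weak} is bounded above uniformly in $M$. Its first branch contributes $KR(0)/2$, and its second branch contributes a nonnegative amount by \eqref{eq:weak}. So $R(0)$ is bounded.

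Since $R\ge0$ has leading coefficient $1/K$, all its coefficients are bounded. By \eqref{eq:sandwich}, so is the total variation of $\Psi$. Take a weak limit point. The certificate condition is equivalent to $R+\int f\,d\Psi\ge0$ for all continuous $f:[-1,1]\to[0,1]$. This condition and the value both pass to the limit. \done

\section{The Warped Podium Mechanism}
\subsection{Parameterization of the mechanism}
For $T>0$, put
\[
I=[-T-\hf,T+\hf],\qquad L=2T+1,\qquad c=\frac K{K+L},\qquad W_t=(t-\hf,t+\hf).
\]
For $|t|\le T$, let $U_t$ have density $(1+K\mathbf 1_{W_t})/(K+L)$ on $I$. This is a Podium variable whose step is the \emph{window} $W_t$.

\begin{definition}[Warped Podium Mechanism]
A \emph{warp} is a nondecreasing $g\in L^2(I)$ such that $m(t)=\mathbb E\,g(U_t)$ satisfies $m(\pm T)=\pm1$. On input $x$, the mechanism $(T,g)$ picks $t$ with $m(t)=x$ and reports $g(U_t)$. For $x=\pm1$ it picks $t=\pm T$.
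\end{definition}

Linear warps give the Podium family. Let $V(t)=\Var g(U_t)$, and put
\[
a(t)=g(t-\hf),\qquad b(t)=g(t+\hf),\qquad h=(b-a)/2 .
\]
Differentiation gives
\begin{equation}\label{eq:deriv}
m'=c(b-a),\qquad V'=c(b-a)(a+b-2m).
\end{equation}
These formulas hold for one-sided derivatives at every interior point, with the corresponding limits of $a$ and $b$. If $m$ is constant on an interval, then $g$ is constant on the union of its windows, so the choice of $t$ does not affect the report. The \emph{contact set} is the set of $t$ where $V$ is maximal.

The next lemma is a rearrangement form of the principle that extremal private densities take two levels~\cite{kairouz,asi}.

\begin{lemma}\label{lem:reduce}
For every mechanism with finite variance, there is a warped Podium mechanism with no larger variance at any input and with no more output values. Some warped Podium mechanism attains $V^*$.
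\end{lemma}
\emph{Proof.} The $Q_x$ are not all equal, so the mass of $\mu$ lies in $(1/E,1)$ and equals $L/(K+L)$ for some $L>1$. Choose a nondecreasing $g$ that maps $du/(K+L)$ on $I$ to $\mu$. By \eqref{eq:base}, $Q_x$ is the image under $g$ of a density $(1+Kf)/(K+L)$ with $0\le f\le1$ and $\int f=1$. Its mean lies between $m(-T)$ and $m(T)$, so $x=m(t)$ for some $t$.

If $|t|<T$, then $(f-\mathbf 1_{W_t})(g-a(t))(g-b(t))\ge0$ pointwise. Integrating gives $V(t)\le\Var(Q_x)$. If $t=T$, then $(f-\mathbf 1_{W_T})(g-a(T))$ is nonpositive with integral zero, so $Q_x$ is the law of $g(U_T)$. The case $t=-T$ is the same.

Now choose $t_\pm$ with $m(t_\pm)=\pm1$. For $t\in[t_-,t_+]$, the part of $I$ outside $[t_--\hf,t_++\hf]$ has a fixed probability $\vartheta$, and $g$ has a fixed conditional mean $\bar y$ there. Delete this part, replace $g$ by $(1-\vartheta)g+\vartheta\bar y$, and recenter the interval. Means are preserved, variances do not increase, and the result is a warp.

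For attainment, take a minimizing sequence of mechanisms. Their second moments are uniformly bounded, so by Tychonoff's theorem a subnet converges weakly at every $x$. The limit keeps the privacy inequalities and the means, and has variance at most $V^*$. The construction above does not use measurability in $x$, so it applies to this limit. \done

\subsection{Deriving the optimal warp}
\begin{definition}[Balance]
The mechanism $(T,g)$ is \emph{balanced} if the following hold.
\begin{itemize}
\item[(B1)] $T\ge\hf$. The warp has nonzero jumps at $\pm(T-\hf)$ and is Lipschitz on each remaining interval of $I$.
\item[(B2)] There are a bounded $p\ge0$ and polynomials $\psi_\pm$ of degree at most two for which the measure
\[
\Psi=p(t)(y-a(t))(y-b(t))\,dt+\psi_-\delta_{-T}+\psi_+\delta_T
\]
on $[-T,T]$ has a nonnegative $y^2$-coefficient $\pi$ of mass $K$, carried by the contact set.
\item[(B3)] With $R=\Psi([-T,T])/K$ and $P(u)=1+\pi(W_u)$, every interior $u\ne\pm(T-\hf)$ of $I$ satisfies
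\begin{equation}\label{eq:balance}
R(y)+\Psi(W_u)(y)=P(u)\,(y-g(u))^2\qquad\text{for all }y .
\end{equation}
If $T=\hf$, we also require $R+\Psi((-T,T))\ge0$.
\end{itemize}
\end{definition}
We write $\Phi_u$ for the right side of \eqref{eq:balance}.

\begin{lemma}\label{lem:nec}
An optimal warped Podium mechanism is balanced. Its warp is odd, $h$ is bounded away from zero, $\int p>0$, and $a+b=2m$ at every interior contact point.
\end{lemma}
\emph{Proof. Step 1: symmetry.} The warp $\tilde g(u)=-g(-u)$ is also optimal. The average of $g$ and $\tilde g$ is a warp whose variance at $t$ is at most $V^*-\frac14\Var\,(g-\tilde g)(U_t)$. The densities of the $U_t$ are uniformly bounded below, so optimality forces $g-\tilde g$ to be constant. The constant is zero because both warps have $m(T)=1$.

\emph{Step 2: equality conditions.} Take $\Psi$ from Lemma~\ref{lem:dual}, scaled so that $|\pi|=K$. Let $\mu$ be the image of $du/(K+L)$ under $g$. Equality holds throughout \eqref{eq:weak}, which gives three facts.
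\begin{itemize}
\item[(i)] $\pi$ is carried by the inputs of variance $V^*$.
\item[(ii)] $F=0$ on the support of $\mu$, and hence at the one-sided limits $g(u\pm)$.
\item[(iii)] For $\omega$-almost every $x$, $\psi_x\circ g$ is nonpositive almost everywhere on the window of $x$, and nonnegative almost everywhere off it.
\end{itemize}
We need three consequences.
\begin{itemize}
\item[(iv)] \emph{$R>0$ everywhere.} If $R(y_0)=0$, then \eqref{eq:sandwich} forces $\Psi=(y-y_0)^2\pi$, so $\val(\Psi)\le0$. But $V^*>0$, because it is attained and a noiseless report is not private.
\item[(v)] \emph{If $F(y_0)=0$, the $x$ for which $y_0$ is a simple root of $\psi_x$ form a null set.} Let $S=\{x:\psi_x(y_0)<0\}$ and $S'\subseteq\{x:\psi_x(y_0)=0\}$. The nonnegative polynomial $R+\Psi(S\cup S')$ vanishes at $y_0$, and so does its derivative. Hence $\int_{S'}\psi_x'(y_0)\,d\omega=0$ for every such $S'$.
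\item[(vi)] \emph{$\Psi$ is not carried by $\{\pm1\}$.} Otherwise $F$ is the minimum of four nonnegative quadratics, two of which are $R$ and $(K+1)R$. It then has at most two zeros, so $g$ takes only two values $\pm y_0$. The variance is $y_0^2-x^2$, which is not maximal at $\pm1$. This contradicts (i).
\end{itemize}

\emph{Step 3: interior inputs.} Let $t\in(-T,T)$ be a contact point with $a(t-)<b(t-)$ and $a(t+)<b(t+)$. From $V'(t+)\le0\le V'(t-)$ and \eqref{eq:deriv},
\[
a(t+)+b(t+)\le2m(t)\le a(t-)+b(t-).
\]
Since $a$ and $b$ are nondecreasing,
\begin{equation}\label{eq:mid}
a,b\text{ are continuous at }t,\qquad a(t)+b(t)=2m(t).
\end{equation}

Call an input \emph{flat} if $g$ is constant on its window. For $\omega$-almost every non-flat $x\in(-1,1)$, (iii) gives a root of $\psi_x$ in each of the disjoint intervals $[a(t-),a(t+)]$ and $[b(t-),b(t+)]$. So $\psi_x$ has positive leading coefficient, and by (i) $t$ is a contact point. By \eqref{eq:mid}, $\psi_x$ is a multiple of $(y-a(t))(y-b(t))$. By (ii) and (v), no such $x$ is an atom of $\omega$.

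\emph{Step 4: no input is flat.} By (ii) and (iv), for each $y$ in the support of $\mu$, the set $\{x:\psi_x(y)<0\}$ has positive measure. Suppose that $g=y_0$ on the window of $x_0$. By (iii), $\psi_x(y_0)<0$ is possible only for $x=x_0$, apart from a null set. So $x_0$ is an atom and $\psi_{x_0}(y_0)<0$.

If $|x_0|<1$, then (iii) shows that $g$ jumps at both ends of the window and that $\psi_{x_0}$ has positive leading coefficient. The window is then centered at a contact point, contradicting \eqref{eq:mid}. Hence no interior input is flat.

By symmetry it remains to exclude $x_0=1$. In that case $b(t)=y_0$ for $T-1<t<T$, so the interior inputs with such $t$ form a null set, by Step 3 and (v). Put $y_1=g((T-\hf)-)$. By (iii), $\psi_x(y_1)<0$ requires $T-1\le t<T$. There are no interior atoms, so this set can have positive measure only if $-T\ge T-1$. But then all interior inputs together are null, contradicting (vi).

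It follows by compactness and monotonicity that $h$ is bounded away from zero. In particular $m$ is strictly increasing, and we use it to transport $\Psi$ to $[-T,T]$. On $(-T,T)$ we have $\Psi=(y-a)(y-b)\pi$, with $\pi$ nonatomic. Put $\psi_\pm=\Psi(\{\pm T\})$.

\emph{Step 5: the identity.} By (iii), the set $(u-\hf,u+\hf]$ attains the minimum defining $F(g(u+))$. So $R+\Psi((u-\hf,u+\hf])$ is a nonnegative quadratic vanishing at $g(u+)$. The same holds for $[u-\hf,u+\hf)$ and $g(u-)$. For interior $u\ne\pm(T-\hf)$, both polynomials equal $R+\Psi(W_u)$. This proves \eqref{eq:balance} and the continuity of $g$ at such $u$. Since $1\le P\le E$, it also shows that $g$ is bounded, and we extend $g$ and $P$ continuously to the ends of $I$. The extra condition in (B3) holds for any certificate.

If $T<\hf$, then \eqref{eq:balance} at $u=0$ would make $(K+1)R$ a square, contradicting (iv). Letting $u\uparrow T+\hf$ gives $R+\psi_+=\Phi_{T+1/2}$, so $\psi_+$ is negative at $g(T+\hf)$. Being convex, $\psi_+$ therefore has only simple roots. If $g$ were continuous at $T-\hf$, then $g(T-\hf)$ would be such a root by (iii), contradicting (v). So $g$ jumps at $\pm(T-\hf)$.

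\emph{Step 6: regularity.} Away from the jumps, differentiate \eqref{eq:balance} in $u$ in the sense of measures, and compare powers of $y-g(u)$:
\begin{equation}\label{eq:meas}
dP=\pi(du+\hf)-\pi(du-\hf),\qquad P\,dg=(h\pi)(du+\hf)+(h\pi)(du-\hf).
\end{equation}
Thus $h\pi\le E\,d(a+b)$ on $(-T,T)$. If $t_1<t_2$ are interior contact points, \eqref{eq:mid} shows that $d(a+b)$ gives $[t_1,t_2]$ the mass $2m(t_2)-2m(t_1)=O(t_2-t_1)$. As $\pi$ is carried by the contact set, it has a bounded density $p$ on $(-T,T)$. By (vi), $\int p>0$. By \eqref{eq:meas}, $g$ and $P$ are Lipschitz between the jumps. \done

\subsection{The warp has finitely many pieces}
We first prove a fact about tridiagonal matrices. Its proof uses the standard comparison argument for complementarity problems with nonpositive off-diagonal entries~\cite{cottle}.

\begin{lemma}\label{lem:matrix}
Let $H$ be symmetric, tridiagonal and positive definite, and let $v$ be a vector. Call $\sigma\ge0$ \emph{basic} if $\sigma_j(v-H\sigma)_j=0$ for all $j$. Suppose that for every $k$ there is a basic $\sigma$ with $\sigma_k=0$ and $(v-H\sigma)_k\le0$. Then $v\le0$.
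\end{lemma}
\emph{Proof.} Write $H=M+N$, where $N$ consists of the positive off-diagonal entries. Because $H$ is tridiagonal, $M-N$ is conjugate to $H$ by a diagonal matrix of signs. So $M-N$ is positive definite, and so is the average $M$ of these two matrices.

Let $\bar\sigma$ minimize $\hf\sigma\cdot M\sigma-v\cdot\sigma$ over $\sigma\ge0$. Then $M\bar\sigma\ge v$ and $\bar\sigma\cdot M\bar\sigma=\bar\sigma\cdot v$. Let $\sigma$ be basic and put $d=\sigma-\bar\sigma$. On the support of $\sigma$ we have $M\sigma=v-N\sigma\le M\bar\sigma$. Since $M$ has nonpositive off-diagonal entries,
\[
0\ge d^+\cdot Md\ge d^+\cdot Md^+ .
\]
Hence $\sigma\le\bar\sigma$. For the basic vector belonging to $k$, this gives $v_k\le(H\sigma)_k\le(N\bar\sigma)_k$. Thus $v\le N\bar\sigma$, and so $\bar\sigma\cdot(M-N)\bar\sigma\le0$. Therefore $\bar\sigma=0$ and $v\le0$. \done

\begin{lemma}\label{lem:finite}
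The contact set of an optimal warped Podium mechanism has finitely many components.
\end{lemma}
\emph{Proof.} Fix $s_0\in\mathbb R$, and let $s$ range over a short open interval with left end $s_0$. The \emph{fiber} of $s$ consists of the points $u_1<\dots<u_n$ of $s+\mathbb Z$ in the interior of $I$. On a short enough interval, $n$ is constant and no $u_j$ meets a jump. For $1\le k<n$ let $t_k=u_k+\hf$. Write $g_j,P_j$ for values at $u_j$ and $m_k,h_k,p_k$ for values at $t_k$. Put
\[
\sigma_k=h_kp_k,\qquad w_k=V^*-V(t_k)\ge0,\qquad z_k=2m_k-g_k-g_{k+1},
\]
with $p_0=p_n=\sigma_0=\sigma_n=0$. By \eqref{eq:deriv} and \eqref{eq:meas}, for almost every $s$,
\begin{equation}\label{eq:ode}
m_k'=2ch_k,\qquad P_j'=p_j-p_{j-1},\qquad P_jg_j'=\sigma_{j-1}+\sigma_j,\qquad w_k'=2ch_kz_k .
\end{equation}
Consequently $z'=4ch-H\sigma$, where $H$ is the tridiagonal positive definite matrix with quadratic form $\sum_{j=1}^n(\sigma_{j-1}+\sigma_j)^2/P_j$. Where $w_k>0$ we have $\sigma_k=0$. Where $w_k=0$ we have $z_k=0$, and hence $z_k'=0$ almost everywhere. Therefore
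\begin{equation}\label{eq:comp}
\sigma_k\ge0,\qquad\sigma_kz_k'=0\qquad\text{almost everywhere.}
\end{equation}

Call $k$ \emph{tight} if $w_k=0$ on some right neighborhood of $s_0$, and \emph{slack} if $w_k>0$ on one. Shrink the interval so that these alternatives hold throughout. Suppose that the set $C$ of remaining indices is nonempty. For $k\in C$, both zeros and nonzeros of $w_k$ accumulate at $s_0$. In particular $w_k(s_0+)=z_k(s_0+)=0$.

Set $\sigma_k=0$ for slack $k$, and eliminate the tight $\sigma_k$ using the equations $z_k'=0$. For the state $X=(g_j,P_j,m_k)$ we obtain
\[
X'=G(X)+J(X)\sigma_C,\qquad z_C'=f(X)-\tilde H(X)\sigma_C .
\]
All coefficients are analytic near $X(s_0+)$, because the $P_j$ and $h_k$ are bounded away from zero. The matrix $\tilde H$ is a Schur complement of a principal submatrix of $H$, so it is positive definite. It is tridiagonal, because eliminating a run of tight indices links only the two neighbors of that run. By \eqref{eq:comp}, $\sigma_C\cdot\tilde H\sigma_C=\sigma_C\cdot f(X)$, and hence $|\sigma_C|=O(|f(X)|)$.

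Let $X^0$ be the analytic solution of $X'=G(X)$ that starts from $X(s_0+)$. Then
\[
|(X-X^0)'|=O\bigl(|X-X^0|+|f(X^0)|\bigr).
\]
If $f(X^0)\equiv0$, Gronwall's inequality gives $X=X^0$. Then $\sigma_C=0$ and $z_C'=0$, so $w_C\equiv0$, a contradiction. Otherwise, with $\tau=s-s_0$, we have $f(X^0)=\tau^r(v+O(\tau))$ for an integer $r\ge0$ and a vector $v\ne0$. Gronwall's inequality now gives $X-X^0=O(\tau^{r+1})$, so
\[
f(X)=\tau^r(v+O(\tau)),\qquad\sigma_C=O(\tau^r).
\]
Discard the null set of $s$ where any of these relations fails. By \eqref{eq:comp}, every limit point of $\tau^{-r}\sigma_C$ as $\tau\downarrow0$ is basic for $\tilde H(X(s_0+))$ and $v$.

For each $k\in C$, points with $z_k'<0$ accumulate at $s_0$. Otherwise $z_k\ge0$ near $s_0$, so $w_k$ would be nondecreasing and $k$ would be tight or slack. At these points $\sigma_k=0$. Passing to a limit along them verifies the hypothesis of Lemma~\ref{lem:matrix}, so $v\le0$.

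Every basic $\sigma$ now satisfies $\sigma\cdot\tilde H\sigma=\sigma\cdot v\le0$, and so is zero. Hence $\tau^{-r}z_C'\to v$. For a coordinate with $v_k<0$, we get $z_k<0$ and then $w_k<0$ near $s_0$. This is impossible, so $C$ is empty.

Thus every point of $[-T,T)$ has a punctured right neighborhood that lies inside the contact set or is disjoint from it. Since $g$ is odd, the same holds on the left. Compactness finishes the proof. \done

\begin{lemma}\label{lem:pieces}
For an optimal warp, $I$ splits into finitely many intervals on each of which
\begin{equation}\label{eq:form}
g(u)=\mathrm{const}+A(u)e^{2cu}+B(u)e^{-2cu},
\end{equation}
where $A$ and $B$ are polynomials of degree less than $2T$.
\end{lemma}
\emph{Proof.} Cut $I$ at all points congruent modulo $1$ to $t+\hf$, where $t$ is $\pm T$ or a boundary point of the contact set. By Lemma~\ref{lem:finite} there are finitely many cuts. Between them, each index in \eqref{eq:ode} is tight throughout or slack throughout.

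Take a maximal run of fiber points joined by tight indices, and relabel it $1,\dots,q$. If $q=1$, then $g_1'=0$. Otherwise put $\Pi_k=P_1+\dots+P_k$, so that $\Pi_k'=p_k$ and $\Pi_q$ is constant. For $1\le k<q$, tightness gives
\[
h_k'=2ch_k-g_k'=g_{k+1}'-2ch_k .
\]
Put $\lambda_k=\Pi_kh_k$ and $\rho_k=(\Pi_q-\Pi_k)h_k$, with $\lambda_0=\rho_q=0$. Then
\[
(\lambda_k+\lambda_{k-1})'=\sigma_k+\sigma_{k-1}-P_kg_k'+2c(\lambda_k-\lambda_{k-1})=2c(\lambda_k-\lambda_{k-1}).
\]
In the same way, $(\rho_k+\rho_{k+1})'=2c(\rho_{k+1}-\rho_k)$. Both systems are linear and triangular. Their solutions are $\lambda_k=A_k(s)e^{2cs}$ and $\rho_k=B_k(s)e^{-2cs}$, where
\begin{equation}\label{eq:rec}
A_0=B_q=0,\qquad A_k'=-A_{k-1}'-4cA_{k-1},\qquad B_k'=-B_{k+1}'+4cB_{k+1}.
\end{equation}
These are polynomials of degree at most $q-2\le\lceil L\rceil-2<2T$. Finally, $h_k=(\lambda_k+\rho_k)/\Pi_q$, $m_k'=2ch_k$, $g_k=m_k-h_k$ and $g_{k+1}=m_k+h_k$. This gives \eqref{eq:form}. \done

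\section{Sampling from the Warped Podium Distribution}
The parameter $T$ and the pieces of $g$ depend only on $\epsilon$ and are stored in advance. A report for the input $x$ is generated as follows.
\begin{enumerate}
\item Solve the monotone equation $m(t)=x$.
\item With probability $c$, draw $U$ uniformly from $W_t$. Otherwise draw $U$ uniformly from $I$.
\item Return $g(U)$.
\end{enumerate}
As for the Podium mechanism, two uniform random numbers suffice.

\section{Privacy of the Warped Podium Mechanism}
\begin{theorem}[Privacy]
Every warped Podium mechanism is unbiased and $\epsilon$-LDP.
\end{theorem}
\emph{Proof.} The mean of the report is $m(t)=x$. The density of $U_t$ takes only the values $1/(K+L)$ and $E/(K+L)$ on $I$, and $g$ does not depend on the input. \done

\section{Efficiency Implications of the Warped Podium Mechanism}
\begin{theorem}[All Privacy Regimes]\label{thm:main}
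For every $\epsilon>0$, a warped Podium mechanism attains $V^*(\epsilon)$. A warped Podium mechanism is optimal among all mechanisms if and only if it is balanced. Every optimal warp is odd and consists of finitely many pieces of the form \eqref{eq:form}.
\end{theorem}
\emph{Proof.} By Lemmas~\ref{lem:reduce}, \ref{lem:nec} and~\ref{lem:pieces}, it remains to show that a balanced mechanism is optimal. Summing \eqref{eq:balance} over a generic fiber of size $n$ gives
\begin{equation}\label{eq:fiber}
\textstyle\sum_j\Phi_{u_j}=(K+n)R .
\end{equation}
By (B1), $g$ takes at least two values on the fiber, so $R>0$.

Let $u_0=T-\hf$, $y_\pm=g(u_0\pm)$ and $y_{\max}=g(T+\hf)$. Since $\psi_+=\Phi_{T+1/2}-R$, we have $\psi_+(y_{\max})<0$. If $T>\hf$, then $\psi_+=\Phi_{u_0+}-\Phi_{u_0-}$. If $T=\hf$, then $\psi_+=(K+1)R-\Phi_{0-}$, and $\psi_+\le\Phi_{0+}$ by (B3). In both cases $\psi_+(y_-)>0\ge\psi_+(y_+)$. By convexity, $\psi_+\ge0$ on $(-\infty,y_-]$ and $\psi_+\le0$ on $[y_+,y_{\max}]$. The mirror statements hold for $\psi_-$.

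We can now identify the set $S$ that minimizes $(R+\Psi(S))(y)$.
\begin{itemize}
\item For $y=g(u)$ we may take $S=W_u$, so $F(y)=0$.
\item For $y>y_{\max}$ we may take $\emptyset$ or $\{T\}$, giving $R$ or $\Phi_{T+1/2}$. Values below the range of $g$ are treated likewise.
\item For $y$ inside the jump at a point $u$, the candidates give $\Phi_{u-}$ or $\Phi_{u+}$. When $T=\hf$, they may also give $(K+1)R$ or $R+\Psi((-T,T))$.
\end{itemize}
Thus $F\ge0$, and the image of $\Psi$ under $m$ is a certificate. For the mechanism $(T,g)$, the left side of \eqref{eq:weak} equals $c\int_I\Phi_u(g(u))\,du=0$. Since $\pi$ is carried by the contact set, $\max V=\val(\Psi)\le V^*$. \done

Theorem~\ref{thm:main} replaces the search over all mechanisms by a finite system. Once the pattern of tight and slack indices is fixed, \eqref{eq:rec} describes $g$ and $P$ through finitely many constants. What remains are matching equations at the cuts and sign conditions on elementary functions of one variable. Some pattern has a solution, and every solution is optimal.

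By (B1), the outputs fill three disjoint closed intervals when $T>\hf$, the middle one possibly a point, and two when $T=\hf$. This explains the detached groups observed in~\cite{baek}. It also shows that no member of the Podium family is optimal at any budget. When $T>\hf$, \eqref{eq:mid} shows that $T-1$ is not a contact point. So the optimal variance is not constant in the input, in contrast to the regime of~\cite{park}.

We next solve the system for $\epsilon_0<\epsilon\le2$. Put
\[
\alpha=\frac E{E+4},\qquad\beta=\frac E{E+2},\qquad\eta=\hf\log\frac1\beta,\qquad\Lambda=\frac{E-2-2(E+1)\eta}{E+2},\qquad\nu=\Lambda^- .
\]
Let $\zeta\ge0$ be the unique solution of $(1-\alpha)\zeta+\alpha(1-e^{-\zeta})=\Lambda^+$, and set
\[
f_1(\xi)=\alpha(1-e^{-\xi}),\quad f_2(\xi)=\alpha+(1-\alpha)e^\xi,\quad
x_*=\frac{f_1(\zeta)+f_2(\zeta)-\nu}2,\quad P_*=\frac{E(E+4)}{2(E+4e^{2\zeta})}.
\]

\begin{theorem}[Medium Privacy Regime]\label{thm:medium}
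For $\epsilon_0<\epsilon\le2$,
\[
V^*(\epsilon)=\frac{2x_*^2+2\beta+(E+1)\beta\eta+2\alpha\zeta-2P_*\,(f_2(\zeta)-x_*)^2}{K\,x_*^2}.
\]
\end{theorem}
\emph{Proof. Step 1: two lengths.} Let $I_j=\int_0^\zeta f_1(\xi)^j\,d\xi$, so that $\zeta-I_1-\nu=\Lambda$. Define $\ell_1,\ell_2$ by
\begin{equation}\label{eq:len}
\beta(1+\beta)\ell_1=\hf(\beta^2-\nu^2)-I_1-I_2,\qquad(1+\beta)\ell_1+\ell_2+\zeta+I_1=\beta-\nu .
\end{equation}
We check that $\ell_1,\ell_2>0$ and $P_*\ge1$. Since $\tanh\eta=1/(E+1)$, the condition $\epsilon>\epsilon_0$ says that $\eta<K/(E+1)$, which gives $\nu<\beta$. If $\Lambda\le0$, then $\zeta=0$, $\ell_1>0$, $\ell_2=(\beta-\nu)^2/(2\beta)>0$ and $P_*=E/2>1$.

Let $\Lambda>0$. As $(E+1)\eta>1$, we have $\Lambda<(E-4)/(E+2)$, so $4<E<7.39$ and $\Lambda<0.362$. At $\zeta=0.41$, the left side of the equation for $\zeta$ decreases in $E$ and exceeds $0.362$ at $E=7.39$. Hence $\zeta<0.41$. This gives $P_*>1$ and $I_1+I_2<0.1<\beta^2/2$, so $\ell_1>0$. Moreover,
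\[
\ell_2=\frac\beta2-\Lambda-\int_0^\zeta\Bigl[\frac{E-2}{E+4}(1-e^{-\xi})-\frac{E(E+2)}{(E+4)^2}(1-e^{-\xi})^2\Bigr]d\xi .
\]
For $E\ge4$ and $0\le\xi\le0.41$, the integrand is nonnegative and increases with $E$. The integral is therefore at most its value at $E=7.39$, $\zeta=0.41$, which is below $0.026$. On the other hand, $\beta/2-\Lambda>(8-E)/(2E+4)>0.032$. So $\ell_2>0$.

\emph{Step 2: the warp.} We work with the input range $[-x_*,x_*]$ and divide by $x_*$ at the end. Put $c=\ell_1+\eta+\zeta+\ell_2/2$ and $L=2+(\ell_2+2\zeta)/(2c)\in(2,3)$. By \eqref{eq:len},
\[
2c(K+L)=2(E+1)(\ell_1+\eta)+(E+2)(\ell_2+2\zeta)=2(E+1)\eta+(E+2)(\beta+\Lambda)=2K,
\]
so $c=K/(K+L)$, as required. Measure lengths in the coordinate $2cu$, and let $\xi$ be the distance from the start of a piece. The odd function $g$ has the following consecutive pieces on $u>0$:
\[
\begin{array}{c|cccccc}
\text{length}&\ell_2/2&\zeta&\ell_1&2\eta&\ell_1+\zeta+\ell_2&\zeta\\\hline
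g&0&f_1(\xi)&\beta&\beta e^\xi&1&f_2(\xi)
\end{array}
\]
The last four pieces have total length $2c$, so they form $W_T$. Thus (B1) holds. The piece $\beta e^\xi$ has the same shape as the optimal mechanism of~\cite{park}.

\emph{Step 3: the variance.} As $t$ runs from $0$ to $T$, the pair $(a,b)$ passes through five stages:
\[
\begin{array}{c|ccccc}
\text{length}&\eta&\ell_1&\zeta&\ell_2&\zeta\\\hline
a&-\sqrt\beta e^{-\xi}&-\beta&-f_1(\zeta-\xi)&0&f_1(\xi)\\
b&\sqrt\beta e^\xi&1&1&1&f_2(\xi)
\end{array}
\]
In this coordinate the mean grows at rate $(b-a)/2$ and the second moment at rate $(b^2-a^2)/2$. In stage 1, $m=(a+b)/2$, so $V$ is constant, and $m$ ends at $(1-\beta)/2$.

By \eqref{eq:len}, over stages 2--4 the mean rises to $(1-\nu)/2$ and the second moment rises by $\hf(\beta-\nu)-\frac14(\beta^2-\nu^2)$. This equals the rise of $m^2$, so $V$ returns to $V(0)$. The quantity $a+b-2m$ is negative in stage 2. Across stages 3 and 4 it is continuous and decreasing, and it ends at $\nu\ge0$. So $V$ falls and then rises, and never exceeds $V(0)$.

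If stage 5 is present, then $\nu=0$, $m=(f_1+f_2)/2$ there, and $V$ is again constant. In all cases $m(T)=x_*$, and the contact set contains stage 1, stage 5 and $T$.

\emph{Step 4: balance.} For $a<\bar y<b$, $M>0$ and $r=(\bar y-a)(b-\bar y)$, the weights $P_a=M(b-\bar y)/(b-a)$ and $P_b=M(\bar y-a)/(b-a)$ satisfy
\begin{equation}\label{eq:pair}
P_a(y-a)^2+P_b(y-b)^2=M\bigl((y-\bar y)^2+r\bigr).
\end{equation}
Let the pair move as $a=\bar y-\sqrt re^{-w}$, $b=\bar y+\sqrt re^w$. Then $P_b=M/(1+e^{2w})$. By \eqref{eq:pair}, the derivative of $P_b(y-b)^2$ in $w$ vanishes at both $y=b$ and $y=a$. Hence
\begin{equation}\label{eq:move}
\frac{d}{dw}\bigl[P_b(y-b)^2\bigr]=\frac{dP_b}{dw}(y-a)(y-b),\qquad-h^2\frac{dP_b}{dw}=\frac{Mr}2 .
\end{equation}

Put $R=y^2+\beta$, and define $P$ fiber by fiber. On a fiber of size two, the values of $g$ have product $-\beta$. Use \eqref{eq:pair} with $(M,\bar y,r)=(E+1,0,\beta)$, so that $\sum_j\Phi_{u_j}=(K+2)R$.

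On a fiber of size three, the values are $(-1,f_1(\xi),f_2(\xi))$ with $0\le\xi\le\zeta$, or the mirror image of such a triple. Give $-1$ the weight $E/2$. For the other two values use \eqref{eq:pair} with $(M,\bar y,r)=((E+4)/2,\alpha,\alpha(1-\alpha))$. Then $\sum_j\Phi_{u_j}=(E+2)y^2+E=(K+3)R$.

On $W_T$, the function $P$ is continuous and nonincreasing. It varies only on the pieces $\beta e^\xi$ and $f_2$, and it ends at $P_*$. Let $p$ be the even function with $p(t)=-P'(t+\hf)$ for $t>T-1$. This is consistent on $|t|<1-T$ because $dP_b/dw$ is even in $w$. Let $\psi_\pm(y)=P_*(y\mp f_2(\zeta))^2-R(y)$.

Integrating \eqref{eq:move} gives \eqref{eq:balance} on $W_T$, and by symmetry on $W_{-T}$. The sum over a fiber of size two then gives $\Psi([-T,T])=KR$. The sums over fibers of size three give \eqref{eq:balance} on the middle interval. Condition (B2) follows from Step 3 and $P_*\ge1$. So the mechanism is balanced, and by Theorem~\ref{thm:main} it is optimal.

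Its variance is the value of the certificate, so $Kx_*^2V^*=\int ph^2\,dt-2\psi_+(x_*)$. By \eqref{eq:move}, the integral equals $(E+1)\beta\eta+2\alpha\zeta$. \done

For large budgets, a smooth warp and a certificate with two endpoint atoms nearly agree in the second term. Let $\theta\approx1.1462$ be the root in $(1.146,1.147)$ of $18\theta^2\cot\theta=9\theta+\sin\theta\cos\theta$. Put
\[
\gamma=3\theta\cot\theta\approx1.555,\qquad
\kappa=\frac{(3\theta)^{2/3}(2-\gamma)}{\sin^2\theta}\approx1.222,\qquad
\kappa_1=\frac{\gamma(2-\gamma)}{\sin^2\theta}\approx0.834 .
\]

\begin{theorem}[Low Privacy Regime]\label{thm:low}
As $\epsilon\to\infty$,
\[
\bigl(\tfrac{133}{72}\kappa_1-o(1)\bigr)e^{-\epsilon}\ \le\ V^*(\epsilon)-\kappa e^{-2\epsilon/3}\ \le\ \bigl(2\kappa_1+o(1)\bigr)e^{-\epsilon}.
\]
\end{theorem}
\emph{Proof.} In this proof, $s=\sin\theta$, $k=\cos\theta$ and $\delta_0=(3\theta/K)^{1/3}$. The equation for $\theta$ says that $6\theta(2-\gamma)=3\theta-sk$.

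\emph{Upper bound.} Let $\delta\in(0,\pi/2)$ solve $K(\tan\delta-\delta)=\theta$, so that $\delta=\delta_0(1+O(\delta_0^2))$. Take $L=\theta/\delta$, which gives $c=\delta\cot\delta$. By direct integration, $\sin(2\delta U_t)$ has mean $\cos\delta\sin(2\delta t)$ and variance
\[
\frac12\Bigl(\sin^2\delta-\frac{sk}{K\tan\delta}\Bigr)=(2-\gamma)\delta_0^2+O(\delta_0^4).
\]
Dividing $\sin(2\delta u)$ by $\cos\delta\sin(\theta-\delta)$ produces a warp. Its variance is $\kappa K^{-2/3}(1+2\delta_0\cot\theta+O(\delta_0^2))$. Since $\kappa K^{-2/3}\delta_0\cot\theta=\kappa_1/K$, the upper bound follows.

\emph{Lower bound.} Now let $\delta>0$ be a small parameter, and let $\gamma'=\gamma+O(\delta)$ be chosen below. Put
\[
w(v)=\gamma'\sec^2v-1,\qquad\psi_v(y)=(y-\sin(v-\delta))(y-\sin(v+\delta)).
\]
Then $-\psi_v(y)=\cos^2v+2y\cos\delta\sin v-y^2-\cos^2\delta$. For $y=\sin u$ with $|u|<\pi/2-\delta$, integration gives
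\begin{equation}\label{eq:cap}
\int_{u-\delta}^{u+\delta}w(v)\psi_v(y)^-\,dv=D\,(y^2+\gamma'-\chi),
\end{equation}
where $D=2\delta-\sin2\delta$ and $\chi=(\sin2\delta-2\delta\cos2\delta)/(2D)=1+O(\delta^2)$.

Use the input range $[-x_*,x_*]$, now with $x_*=s+\frac49k\delta$. For $|v|\le\theta$, place $w(v)\psi_v\,dv$ at the input $\sin v\cos\delta$. Fix a small $\rho>0$, and let $w_1=\gamma/k^2-1$. At $\pm x_*$ place the atoms $\psi_+(\pm y)$, where
\[
\psi_+(y)=w_1k^2\delta^3\bigl[\tfrac38(\xi-\tfrac43)^2-\tfrac43+\rho\bigr],\qquad\xi=\frac{y-s}{k\delta}.
\]
Call this measure $\Psi$. The polynomial $\psi_+$ is negative only for bounded $\xi$. Uniformly for such $\xi$, the part of \eqref{eq:cap} with $v>\theta$, which $\Psi$ omits, equals $w_1k^2\delta^3(G(\xi)+o(1))$, where $G(\xi)=\int_{-\infty}^\xi(1-r^2)^+dr$. We have
\[
G(\xi)\ge\tfrac43-\tfrac38(\xi-\tfrac43)^2 .
\]
Indeed, the difference is $\xi^2(\frac38-\frac\xi3)$ on $[-1,1]$, and the inequality is immediate elsewhere. So for small $\delta$ the omitted part dominates $\psi_+^-$. The total negative part of $\Psi$ is therefore at most $D(y^2+\gamma'-\chi)$, for every $y$.

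Let $\Pi=2\gamma'\tan\theta-2\theta+\frac34w_1\delta$ be the $y^2$-coefficient of the total mass of $\Psi$. Let $\Omega=\int_{-\theta}^\theta w\cos^2v\,dv=2\theta\gamma'-\theta-sk$. The total mass is the even polynomial
\[
\Pi y^2+\Pi-\Omega-\tfrac34w_1k^2\delta+O(\delta^2),
\]
where the error is a constant term that is smooth in $(\gamma',\delta)$. We choose $\gamma'$ so that this polynomial equals $\Pi(y^2+\gamma'-\chi)$. The equation for $\gamma'$ has the form
\begin{equation}\label{eq:match}
\Omega+\tfrac34w_1k^2\delta=\Pi(2-\gamma')+O(\delta^2).
\end{equation}
It holds at $(\gamma',\delta)=(\gamma,0)$, where $\Pi=4\theta$. The $\gamma'$-derivative of the difference of its two sides there is $12\theta-4\tan\theta\ne0$. So the implicit function theorem supplies $\gamma'=\gamma+O(\delta)$. Then $\Psi$ is a certificate for $K=\Pi/D$, and by continuity every large $K$ arises in this way.

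Write $\Pi=4\theta(1+Z)$, where $Z=O(\delta)$. Up to relative errors $O(\delta^2)$, \eqref{eq:match} and $K=\Pi/D$ give
\[
\Omega=4\theta(2-\gamma)(1+Z/3)-\tfrac14w_1k^2\delta,\qquad\frac{\delta^2}\Pi=\frac{\delta_0^2}{4\theta}(1-Z/3).
\]
The terms in $Z$ cancel in the value of the certificate:
\[
x_*^2V^*\ge\frac{\Omega\sin^2\delta+2w_1k^2\delta^3(\frac{28}{27}-\rho)}\Pi
=\delta_0^2\Bigl[2-\gamma+\frac{w_1k^2\delta_0}{4\theta}\Bigl(\frac{197}{108}-2\rho\Bigr)+O(\delta_0^2)\Bigr].
\]
Finally, $w_1k^2=6\theta(2-\gamma)\cot\theta$ and $x_*^2=s^2(1+\frac89\delta_0\cot\theta+O(\delta_0^2))$. Hence
\[
V^*\ge\kappa K^{-2/3}\bigl(1+(\tfrac{133}{72}-3\rho)\delta_0\cot\theta+O(\delta_0^2)\bigr).
\]
As $\rho$ is arbitrary, the lower bound follows. \done

The optimal warp has finitely many pieces, but it needs infinitely many output values. Let $V_N^*$ be the infimum of the worst-case variance over mechanisms with at most $N$ output values.

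\begin{theorem}[Finite Output Sets]\label{thm:finite}
For every $\epsilon>0$ there are constants $C_1,C_2>0$ such that, for all $N\ge2$,
\[
C_1N^{-2}\le V_N^*-V^*\le C_2N^{-2}.
\]
\end{theorem}
\emph{Proof.} An optimal warp $g$ is bounded. Unbiased rounding of its output to $N$ equally spaced values adds at most $\|g\|_\infty^2/(N-1)^2$ to the variance.

For the lower bound, take the certificate of Lemma~\ref{lem:nec}. Its density $p$ has positive integral, and it is piecewise analytic by the proof of Lemma~\ref{lem:pieces}. Also $m$ is Lipschitz. So $\pi$ has density at least some $p_0>0$ on an input interval of length $\ell>0$.

By Lemma~\ref{lem:reduce}, it suffices to consider a warp with at most $N$ values. Let $v(x)$ be its variance at input $x$, and let $\bar v=\max v$. By \eqref{eq:deriv}, $v'=a+b-2x$. Thus $\bar v-v$ is a nonnegative monic quadratic on each of at most $2N$ intervals. Its integral over a subinterval of length $\ell_i$ is at least $\ell_i^3/12$. By \eqref{eq:weak} and convexity of the cube,
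\[
K(\bar v-V^*)\ge\int(\bar v-v)\,d\pi\ge\frac{p_0\ell^3}{48N^2}.
\]
This proves the lower bound. \done

\section{Numerical Results and Comparisons}
The table lists worst-case variances on $[-1,1]$. The Podium column uses the optimized step of~\cite{podium}, and the $V^*$ column evaluates Theorem~\ref{thm:medium}.
\[
\begin{array}{c|cccc}
\epsilon&\text{Laplace}&\text{Podium}&V^*&V^*/\text{Podium}\\\hline
1&8.000&5.066&3.991&0.79\\
\log3&6.628&4.153&3.291&0.79\\
1.5&3.556&2.114&1.692&0.80\\
2&2.000&1.092&0.865&0.79
\end{array}
\]
By Theorem~\ref{thm:low}, the ratio in the last column tends to $\kappa/2^{2/3}\approx0.77$ as $\epsilon\to\infty$.

\section{Discussion}
The sliding step of the Podium mechanism is sufficient for optimality at every privacy budget, provided that its width is retuned and its output is relabeled. We have shown that the optimal relabeling always has finitely many elementary pieces and is characterized by balance. No mechanism with finitely many outputs matches it, including the numerically designed ones of~\cite{mvu,baek}.

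Several points remain open. For $\epsilon>2$, Theorem~\ref{thm:main} guarantees a finite system, but it does not identify the pattern of pieces or bound their number, so we have no single formula for $V^*$ in that range. The averaging argument in Lemma~\ref{lem:nec} shows that $T$ determines the optimal warp, but we have not proved that the optimal $T$ is unique. Finally, a small gap remains in the second term of Theorem~\ref{thm:low}.

\end{document}
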